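# A Short Decidability Proof for Non-Mixing Model Checking in the Epistemic μ-calculus with Synchronous Perfect Recall

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bozianu, Dima and Enea proved that model checking the epistemic μ-calculus on finite systems with synchronous perfect recall is decidable for *non-mixing* instances, in which agents whose modalities take part in the same recursion have nested observations. We give a short, self-contained proof of their theorem. Sets of histories are represented as regular languages, and fixpoints are computed by plain iteration. On non-mixing instances the iteration halts for two independent reasons: the knowledge operators of nested observers generate finitely many sets from finitely many, and the nexttime operator can be pushed through knowledge.

## 1. INTRODUCTION

The epistemic μ-calculus combines fixpoints and nexttime operators with a modality $K_a$ for the knowledge of each agent $a$. Under synchronous perfect recall, its formulas are evaluated on the infinite tree of histories of a finite system. The calculus expresses common knowledge together with temporal operators, so its model-checking problem is undecidable [10].

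Bozianu, Dima and Enea [3, Theorem 4] showed that the problem is decidable for non-mixing instances. The only proof of this theorem that we know is theirs [3, 4]. It introduces a second, state-based semantics and refines the system by subset constructions, in the tradition of [10]. Commutative diagrams relate the two semantics. Every node of the syntactic tree then receives a map between refined systems, and these maps have to be reconciled at each binary connective. Later work characterizes the calculus by jumping automata [6] and decides a strategy logic with knowledge under hierarchical information [9].

Our aim is to prove the same theorem, for all non-mixing instances, with one semantics and without modifying the system. We run the usual fixpoint iteration on regular sets of histories and show that it stops. The argument treats knowledge and time separately. Nested equivalence relations generate a finite algebra of sets, a fact that does not involve time. If the generators are closed under removal of the last letter, then this algebra is already closed under the nexttime operators, a fact that does not involve nesting. The approximants of a fixpoint therefore range over a finite family.

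The ingredients have precedents. Regular languages represent epistemic structures in [1, 11]. Henzinger, Majumdar and Raskin [8] deduce the termination of symbolic μ-calculus model checking from the finiteness of an algebra of sets. Proposition 3 below iterates the classical argument that finitely generated monadic algebras are finite [2, 7], and we claim no novelty for it. It handles agents from the best informed to the least informed, the order that also underlies [3, Proposition 9]. Proposition 4 is a calculation with derivatives in the style of Brzozowski [5], and its last identity is the familiar update rule for knowledge sets, written for languages. The contribution is the proof obtained by combining these ideas. It relies only on the textbook facts of Section 2.

Section 3 presents the logic and the evaluation procedure. Section 4 defines non-mixing instances and proves the theorem. Section 5 contains some comments.

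## 2. PRELIMINARIES

Let $Q$ be a finite alphabet and $\varepsilon$ the empty word. Regular languages are always given by finite automata. They are effectively closed under boolean operations and under images and inverse images by letter-to-letter maps, and their equality is decidable.

**Quotients:** For $L\subseteq Q^*$ and $w\in Q^*$, put
$$L/w=\{x\in Q^*\mid xw\in L\}.$$
Then $L/\varepsilon=L$ and $(L/w)/q=L/(qw)$. A deterministic automaton for $L$ becomes one for $L/w$ if we declare accepting the states from which $w$ is accepted. Hence a regular language has finitely many quotients, all regular and computable.

**Boolean algebras and fixpoints:** A *boolean algebra on* a set $T$ is a family of subsets of $T$ that contains $T$ and is closed under union and complement in $T$. Finitely many sets generate a finite boolean algebra.

If $f:2^T\to 2^T$ is monotone, the sequence $\emptyset,f(\emptyset),f^2(\emptyset),\dots$ is non-decreasing and, by induction, each term is contained in every fixpoint of $f$. So if two consecutive terms coincide, their value is the least fixpoint of $f$ in $2^T$. The dual statement holds for the greatest fixpoint, starting from $T$.

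## 3. THE EPISTEMIC μ-CALCULUS

**Syntax:** As in [3], we take formulas in positive form:
$$\varphi::=p\mid\neg p\mid Z\mid\varphi\wedge\varphi\mid\varphi\vee\varphi\mid AX\varphi\mid EX\varphi\mid K_a\varphi\mid P_a\varphi\mid\mu Z.\varphi\mid\nu Z.\varphi .$$
Here $p$ is an atom, $a$ an agent and $Z$ a variable. General negations are removed by the usual dualities. A formula is *closed* if it has no free variable.

### 3.1 Semantics

A **multi-agent system** $M=(Q,Ag,\delta,q_0,\Pi,(\Pi_a)_{a\in Ag},\pi)$ has finite sets $Q$ of states, $Ag$ of agents and $\Pi$ of atoms, transitions $\delta\subseteq Q\times Q$, an initial state $q_0$ and a labeling $\pi:Q\to2^\Pi$. Agent $a$ observes the atoms in $\Pi_a\subseteq\Pi$.

We write a history without its initial state. The **tree** of $M$ is then the prefix-closed regular language
$$T=\{q_1\dots q_n\in Q^*\mid n\ge 0,\ (q_{i-1},q_i)\in\delta\text{ for }1\le i\le n\},$$
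with root $\varepsilon$. By prefix closure, the quotients of a subset of $T$ are subsets of $T$.

Put $o_a(q)=\pi(q)\cap\Pi_a$ and extend $o_a$ to words letter by letter. For $x,y\in T$, let $x\sim_a y$ mean $o_a(x)=o_a(y)$. This is synchronous perfect-recall indistinguishability. The modalities act on sets $S\subseteq T$ as follows:
$$
\begin{aligned}
EX(S)&=\bigcup_{q\in Q}S/q, & AX(S)&=T\setminus EX(T\setminus S),\\
P_a(S)&=T\cap o_a^{-1}(o_a(S)), & K_a(S)&=T\setminus P_a(T\setminus S).
\end{aligned}\tag{1}
$$
Thus $EX(S)$ consists of the nodes with a child in $S$, and $P_a(S)$ is the union of the $\sim_a$-classes that meet $S$.

A *valuation* $V$ assigns subsets of $T$ to the free variables of a formula $\varphi$, and determines a set $\|\varphi\|_V\subseteq T$:

- $\|p\|$ is the regular set of those $x\in T$ for which $p$ labels the last state of $q_0x$, and $\|\neg p\|=T\setminus\|p\|$.
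- $\|Z\|_V=V(Z)$.
- The connectives $\wedge,\vee$ denote $\cap,\cup$, and the modalities denote the operators (1).
- $\|\mu Z.\chi\|_V$ and $\|\nu Z.\chi\|_V$ are the least and greatest fixpoints of the monotone map $S\mapsto\|\chi\|_{V[Z\mapsto S]}$ on $2^T$.

We omit $V$ for closed formulas.

*Definition 1.* The **model-checking problem** takes a system $M$ and a closed formula $\varphi$, and asks whether $\varepsilon\in\|\varphi\|$.

### 3.2 Evaluation on regular languages

By Section 2, the operators (1) effectively preserve regularity. So, for a valuation $V$ with regular values, we can define a recursive procedure $\mathsf{Eval}(\varphi,V)$:

- For a literal or a variable, return its value.
- For a boolean connective or a modality, evaluate the arguments and apply the corresponding operation on automata.
- For $\mu Z.\chi$, start with $S_0=\emptyset$ and compute $S_{j+1}=\mathsf{Eval}(\chi,V[Z\mapsto S_j])$ until the languages $S_{j+1}$ and $S_j$ are equal. Return $S_j$. For $\nu Z.\chi$, do the same from $S_0=T$.

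On a closed formula the procedure never consults the valuation it receives, and we write $\mathsf{Eval}(\varphi)$.

## 4. DECIDABILITY OF THE NON-MIXING MODEL-CHECKING PROBLEM

Two agents $a,b$ are **compatible** in $M$ if $\Pi_a\subseteq\Pi_b$ or $\Pi_b\subseteq\Pi_a$.

Let $u$ be a node in the syntactic tree of a formula. An occurrence of $K_a$ or $P_a$ at a node $v$, equal to $u$ or below it, is **non-closed at** $u$ if every subformula on the path from $u$ to $v$, both ends included, has a free variable.

*Definition 2* ([3, Definition 2]). An instance $(M,\varphi)$ of the model-checking problem is **non-mixing** if any two agents that have operators non-closed at a common node of $\varphi$ are compatible in $M$.

**THEOREM 1.** *The model-checking problem is decidable for non-mixing instances. More precisely, on every non-mixing instance $(M,\varphi)$, the procedure $\mathsf{Eval}(\varphi)$ halts and returns an automaton for $\|\varphi\|$.*

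The difficulty is termination. The following variant of the coordinated attack scenario, which is not needed in the proof, shows how it can fail for incompatible agents.

**EXAMPLE 2.** Take states $1,\dots,5$, with $1$ initial, and transitions $1\leftrightarrow2$, $1\to3\to5$, $2\to4\to5$ and $5\to5$. Let $p_a$ hold in states $3,5$ and $p_b$ in states $4,5$. Put $\Pi_a=\{p_a\}$ and $\Pi_b=\{p_b\}$.

The nodes of length $n$ are $x_1,\dots,x_{n+1}$, where $x_i$ leaves $\{1,2\}$ at step $i$ and $x_{n+1}$ has not left it. The only indistinguishable pairs of distinct nodes among them are $x_i\sim_a x_{i+1}$ for even $i$ and $x_i\sim_b x_{i+1}$ for odd $i$. For $j\le n+1$, the $j$-th approximant of
$$\mu Z.\big((\neg p_a\wedge\neg p_b)\vee P_aZ\vee P_bZ\big)$$
contains exactly the last $j$ of these nodes. Since $n$ is arbitrary, the iteration never stops.

For $\mathcal G\subseteq2^T$ and $A\subseteq Ag$, let $\langle\mathcal G\rangle_A$ be the least boolean algebra on $T$ that contains $\mathcal G$ and is closed under $P_a$ for all $a\in A$. We first show that compatibility keeps this algebra finite.

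**PROPOSITION 3.** *If $\mathcal G$ is finite and the agents of $A$ are pairwise compatible, then $\langle\mathcal G\rangle_A$ is finite.*

PROOF. We use induction on $|A|$, the case $A=\emptyset$ being clear. Choose $b\in A$ with $\Pi_b$ least for inclusion, so that ${\sim_a}\subseteq{\sim_b}$ for all $a\in A$. By induction, $\mathcal C=\langle\mathcal G\rangle_{A\setminus\{b\}}$ is finite. Let $\mathcal U$ be the finite boolean algebra generated by the sets $P_b(C)$ with $C\in\mathcal C$.

Every $U\in\mathcal U$ is a union of $\sim_b$-classes, hence a union of $\sim_a$-classes for each $a\in A$. Therefore
$$P_a(C\cap U)=P_a(C)\cap U\qquad(a\in A,\ C\in\mathcal C,\ U\in\mathcal U).\tag{2}$$

The boolean algebra $\mathcal D$ generated by $\mathcal C\cup\mathcal U$ is finite, and its members are the finite unions of sets $C\cap U$. The right side of (2) lies in $\mathcal D$, because $P_a(C)\in\mathcal C$ for $a\ne b$ and $P_b(C)\in\mathcal U$. Since $P_a$ distributes over unions, $\mathcal D$ is closed under $P_a$ for all $a\in A$. Hence $\langle\mathcal G\rangle_A\subseteq\mathcal D$. □

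Next we show that, for suitable generators, the nexttime operators produce no further sets.

**PROPOSITION 4.** *Suppose that $\mathcal G\subseteq 2^T$ contains $T$ and is closed under $S\mapsto S/q$ for every $q\in Q$. Then, for every $A\subseteq Ag$, the algebra $\langle\mathcal G\rangle_A$ is closed under $EX$ and $AX$.*

PROOF. For $S,S'\subseteq T$ and $q\in Q$ we have
$$
\begin{aligned}
(S\cup S')/q&=(S/q)\cup(S'/q),\\
(T\setminus S)/q&=(T/q)\setminus(S/q),\\
P_a(S)/q&=(T/q)\cap\bigcup_{r\in Q,\ o_a(r)=o_a(q)}P_a(S/r).
\end{aligned}\tag{3}
$$
The first two identities are immediate. For the third, $xq\in P_a(S)$ means that $xq\in T$ and that some word $yr\in S$ satisfies $o_a(yr)=o_a(xq)$. The conditions on $yr$ say exactly that $o_a(r)=o_a(q)$, $y\in S/r$ and $y\sim_a x$.

By (3), the sets $S\in\langle\mathcal G\rangle_A$ such that $S/q\in\langle\mathcal G\rangle_A$ for all $q\in Q$ form a family closed under union, complement and $P_a$ for $a\in A$. This family contains $\mathcal G$, so it is all of $\langle\mathcal G\rangle_A$. Closure under $EX$ and $AX$ now follows from (1). □

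Together, the two propositions settle the case in which all agents of the formula are compatible.

**PROPOSITION 5.** *If the agents occurring in $\psi$ are pairwise compatible and $V$ has regular values, then $\mathsf{Eval}(\psi,V)$ halts and returns $\|\psi\|_V$.*

PROOF. Let $A$ be the set of agents occurring in $\psi$. Let $\mathcal G$ consist of all quotients $L/w$ with $w\in Q^*$, where $L$ is $T$, a set $\|p\|$, or the value under $V$ of a free variable of $\psi$. These finitely many languages $L$ are regular, so $\mathcal G$ is finite. It contains them and is closed under quotients. By Propositions 3 and 4, $\mathcal B=\langle\mathcal G\rangle_A$ is finite and closed under all the boolean connectives and modalities of $\psi$.

We prove the following by induction on the subformulas $\chi$ of $\psi$:

> For every valuation $W$ with regular values in $\mathcal B$, the call $\mathsf{Eval}(\chi,W)$ halts and returns $\|\chi\|_W$, and this set belongs to $\mathcal B$.

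For literals, variables, connectives and modalities, this follows from the choice of $\mathcal B$. For $\chi=\mu Z.\chi'$, put $f(S)=\|\chi'\|_{W[Z\mapsto S]}$. By repeated use of the induction hypothesis, each round of the loop halts and $S_j=f^j(\emptyset)\in\mathcal B$. This sequence is non-decreasing and $\mathcal B$ is finite, so two consecutive terms coincide. By Section 2, their value is the least fixpoint of $f$ in $2^T$. The case of $\nu$ is dual.

Taking $\chi=\psi$ and $W=V$ proves the proposition. □

It remains to cut a non-mixing formula at its closed subformulas.

PROOF OF THEOREM 1. We use induction on the size of $\varphi$. Let $\theta_1,\dots,\theta_m$ (possibly $m=0$) be the maximal occurrences of closed proper subformulas of $\varphi$. Each $(M,\theta_i)$ is non-mixing, so $\mathsf{Eval}(\theta_i)$ halts and returns an automaton for $\|\theta_i\|$. Replace each $\theta_i$ by a fresh variable $Y_i$, call the resulting formula $\psi$, and put $V(Y_i)=\|\theta_i\|$. As the $\theta_i$ are closed, $\|\psi\|_V=\|\varphi\|$.

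The agents occurring in $\psi$ are pairwise compatible:

- If $\varphi$ is not a fixpoint formula, its immediate subformulas are closed. So $\psi$ contains at most one epistemic operator.
- If $\varphi$ is $\mu Z.\chi$ or $\nu Z.\chi$, every subformula occurrence in $\chi$ that lies outside the $\theta_i$ has a free variable. So each epistemic operator remaining in $\psi$ is, in $\varphi$, non-closed at the root of $\chi$. Definition 2 gives compatibility.

By Proposition 5, $\mathsf{Eval}(\psi,V)$ halts and returns $\|\varphi\|$. The computation of $\mathsf{Eval}(\varphi)$ is the same, except that each look-up of $Y_i$ is replaced by a halting call on $\theta_i$ with the same result. So it too halts and returns an automaton for $\|\varphi\|$. Testing whether this automaton accepts $\varepsilon$ decides the instance. □

## 5. CONCLUSIONS AND COMMENTS

On non-mixing instances, plain fixpoint iteration over regular languages is a decision procedure. The algebra $\mathcal B$ serves only to prove termination: the procedure does not construct it, and never orders the agents. Subset constructions still take place, but only inside standard operations on automata. We claim no gain in complexity, and we have not reproved the non-elementary lower bound of [3, Theorem 13].

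Each assumption has a single role. Compatibility gives identity (2). Synchronous perfect recall makes $P_a$ computable on automata and gives the last identity of (3). Of the tree $T$ and the sets $\|p\|$, we used only that they are regular and that $T$ is prefix-closed. The proof therefore also applies to non-mixing instances of the action-labeled calculus of [3]. There the letters are pairs $(\alpha,q)$ of a joint action and a state, $o_a$ also records the action of $a$, and $\langle\alpha\rangle S=\bigcup_q S/(\alpha,q)$.
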